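# Provably Efficient Learning for Lost-Sales Inventory Control with Lead Times and Non-stationary Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in the lost-sales inventory model with lead time $\ell$, where only sales are observed and the demand distribution changes at unknown times. Over $T$ periods with $S$ stationary segments, the best known dynamic regret is of order $S^{1/3}T^{2/3}$, measured against base-stock policies. It has been open whether delay and censoring together rule out the rate $\sqrt{ST}$. We show that they do not, even against an optimal policy that knows every demand distribution in advance. When the mean demand is bounded below, a restarted optimistic algorithm has regret $\widetilde O(\ell^2\sqrt{ST})$. For fixed $\ell$, it also attains the optimal rate under a variation budget. When the variance is bounded below, we obtain $\widetilde O(\sqrt{ST}+\ell^2S)$, so the lead time enters only additively. A lower bound matches both terms up to logarithmic factors. The algorithms do not need to know how much the demand changes.

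## 1 Introduction

In the lost-sales model, a store places orders that arrive $\ell$ periods later, pays to hold unsold goods, and loses the customers it cannot serve (Karlin and Scarf 1958; Zipkin 2008). With an unknown demand distribution, this is a basic reinforcement learning (RL) problem with continuous states and no resets. The feedback is censored, because the store sees its sales and never the demand that it missed.

Most learning guarantees for this model assume a fixed demand distribution. In practice, demand shifts with prices, competitors and seasons. Amiri, Sinclair, and Udenio (2026) recently studied demand with $S$ stationary segments. They obtain dynamic regret of order $\sqrt{ST}$ when unmet demand is backlogged, and also when sales are lost but the lead time is zero. For lost sales with a positive lead time, their bound weakens to order $S^{1/3}T^{2/3}$. They attribute the loss to the combination of delay and censoring.

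In this work, we determine the minimax rate for the remaining case. We use a stronger benchmark, namely the best policy that knows the whole sequence of demand distributions.

There are three difficulties. A rise in demand can be hidden by censoring. Stocking more to look for it affects the system for at least $\ell$ periods. Finally, the optimal policy is a function of an $\ell$-dimensional state and has no simple parametric form. Our contributions are as follows.

- Under a lower bound on the mean demand, we give an algorithm with dynamic regret $\widetilde O(\ell^2\min\{\sqrt{ST},\sqrt T+\Delta^{1/3}T^{2/3}\})$. Here $\Delta$ is the total Wasserstein variation of the demand. Neither $S$ nor $\Delta$ is an input.
- Under a lower bound on the variance, we improve the switching bound to $\widetilde O(\sqrt{ST}+\ell^2S)$.
- We prove that both terms are necessary, even with uncensored demand. In this class, censoring therefore costs at most logarithmic factors, and the lead time costs order $\ell^2$ per change.

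| Result | Demand | Benchmark | Regret |
|---|---|---|---|
| Agrawal and Jia (2022) | stationary | base-stock | $\widetilde O(\sqrt T)$ for fixed $\ell$ |
| Amiri et al. (2026) | changing | base-stock | $\widetilde O(S^{1/3}T^{2/3})$ for fixed $\ell$ |
| Theorem 5 | changing, mean $\ge\mu$ | optimal | $\widetilde O(\ell^2\min\{\sqrt{ST},\sqrt T+\Delta^{1/3}T^{2/3}\})$ |
| Theorem 7 | changing, variance $\ge\sigma^2$ | optimal | $\widetilde O(\sqrt{ST}+\ell^2S)$ |
| Theorem 8 | changing, variance $\ge\sigma^2$ | optimal | $\widetilde\Omega(\sqrt{ST}+\min\{\ell^2S,T\})$ |

*Table 1: Regret for lost sales with a positive lead time. The cost parameters, $\mu$ and $\sigma$ are treated as constants.*

### Related work

**Learning with lost sales.** For stationary demand, Huh et al. (2009) prove $T^{2/3}$ regret against the best base-stock policy, using gradients estimated from stock-outs. Zhang, Chao, and Shi (2020) obtain $\sqrt T$, and Agrawal and Jia (2022) make the dependence on the lead time polynomial. Lyu, Zhang, and Xin (2024) treat capped base-stock policies.

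Constant orders are asymptotically optimal for long lead times (Goldberg et al. 2016), with an exponentially small gap (Xin and Goldberg 2016). Chen et al. (2024) use this phenomenon to obtain $\widetilde O(\sqrt T+\ell)$ regret against the optimal policy. Their result is for stationary demand, $\ell=\Omega(\log T)$, and a known stable range of orders. We take from them the use of constant orders for long lead times and the simulation of smaller orders from observed sales. Our Lemma 12(a) is the convexity argument of Xin and Goldberg.

**Non-stationary RL.** Besbes, Gur, and Zeevi (2015) study variation budgets in stochastic optimization, and Cheung, Simchi-Levi, and Zhu (2020) study them in MDPs. Auer, Gajane, and Ortner (2019) adapt to an unknown number of changes by exploring at random times and scales. Wei and Luo (2021) turn this idea into a general reduction, whose schedule and two-test structure we use in Algorithm 1. Their guarantee without resets concerns finite communicating MDPs and grows with the number of states, so it does not cover our model.

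Notation is collected in Appendix A.

## 2 Preliminaries

**Model.** Fix a lead time $\ell\ge1$ and write $\Lambda=\ell+1$. The shelf and the pipeline start empty. In period $t$, the delivery $a_t=q_{t-\ell}$ arrives, the learner orders $q_t\ge0$, and a demand $D_t\in[0,1]$ is drawn. The stock, sales and leftover are
$$H_t=X_{t-1}+a_t,\qquad Y_t=\min\{H_t,D_t\},\qquad X_t=H_t-Y_t .$$
The learner observes $Y_t$ but not $D_t$. Demands are independent, and their laws are fixed in advance. We identify the law of $D_t$ with its survival function $G_t(u)=\mathbb P(D_t>u)$.

Holding costs 1 per unit, and a lost sale costs $p>0$. The cost of period $t$ is then $pD_t-R_t$, where
$$R_t=pY_t-X_t$$
is the observable *profit*. Minimizing cost is thus the same as maximizing profit.

For $U\in[1,\Lambda]$, a policy is *$U$-capped* if its stock plus outstanding orders never exceeds $U$. Its state $x_t=(H_t,q_{t-\ell+1},\dots,q_{t-1})$ lies in
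$$\mathcal X=\{x=(x^0,\dots,x^{\ell-1})\ge0:\ |x|\le U\},$$
where $|x|$ is the sum of the coordinates. Feasible orders are $q\in[0,U-|x|]$. With $x^\ell:=q$, the next state under demand $d$ is
$$\Phi(x,q,d)=\big((x^0-d)^++x^1,\ x^2,\dots,x^\ell\big).$$

**Performance metric.** A *clairvoyant* policy knows $G_1,\dots,G_T$ and observes past demands without censoring. Let $\mathrm{OPT}_U$ be the best expected total profit of a $U$-capped clairvoyant policy. The dynamic regret is
$$\mathrm{DR}_U(T)=\mathrm{OPT}_U-\mathbb E\sum_{t=1}^TR_t .$$
The cap $U=\Lambda$ does not restrict the clairvoyant (Lemma 18). We therefore write $\mathrm{DR}(T)=\mathrm{DR}_\Lambda(T)$ for the regret against all policies.

**Variation budget.** Let $S=1+|\{t<T:G_{t+1}\ne G_t\}|$. For an interval $I$ of periods, define
$$\Delta(I)=\sum_{t,\,t+1\in I}\int_0^1|G_{t+1}(u)-G_t(u)|\,du,\qquad \Delta=\Delta([1,T]).$$
Each summand is a Wasserstein-1 distance. We abbreviate
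$$\Gamma=\min\{\sqrt{ST},\ \sqrt T+\Delta^{1/3}T^{2/3}\},\qquad L=10\ln T .$$

## 3 Assumptions on the time-varying demand

We consider two conditions. The first ensures that excess stock is eventually sold.

**Assumption 1 (Uniformly positive mean).** We are given $\mu>0$ such that $\mathbb ED_t\ge\mu$ for all $t$.

The second requires some randomness in the demand.

**Assumption 2 (Uniformly positive variance).** We are given $\sigma>0$ such that $\mathrm{Var}(D_t)\ge\sigma^2$ for all $t$.

Since $D_t\in[0,1]$, Assumption 2 implies Assumption 1 with $\mu=\sigma^2$. A positive mean yields the following description of the stationary problem, which is proved in Appendix F. Put $\kappa=p+\Lambda+2(U+1)/\mu$.

**Lemma 3 (One-sided Bellman inequalities).** *Let $G$ be a law on $[0,1]$ with mean at least $\mu/2$. There are a gain $g(G)\in[0,p]$, a function $v_G:\mathcal X\to[0,\kappa U]$ and a $U$-capped stationary policy $\pi_G$ with the following properties. For every state $x$ and feasible order $q$, the function*
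$$\varphi(d)=p\min\{x^0,d\}-(x^0-d)^++v_G(\Phi(x,q,d))$$
*is $\kappa$-Lipschitz. For every law $G'$ on $[0,1]$,*
$$\mathbb E_{G'}\varphi\le g(G)+v_G(x)+\kappa\int_0^1(G'-G)^+, \tag{1}$$
$$\mathbb E_{G'}\varphi\ge g(G)+v_G(x)-\kappa\int_0^{x^0}(G-G')^+\quad\text{if }q=\pi_G(x). \tag{2}$$
*If $G'$ also has mean at least $\mu/2$, then*
$$g(G')\le g(G)+\kappa\int_0^1(G'-G)^+ . \tag{3}$$

Taking $G'=G$ shows that $g(G)$ is the optimal long-run average profit under the cap. We write $g_t=g(G_t)$.

**Remark 4.** Some condition of this kind is needed, as Hihat et al. (2023) observe for online inventory problems. Suppose that demand equals 1 and may drop to 0 for good at a random time in $[T/4,T/2]$. A learner that is rarely stocked loses sales, and one that is often stocked risks holding unsold goods until the end. Either way, its worst-case regret is linear.

Our bounds are polynomial in $1/\mu$ and $1/\sigma$. If these parameters are unknown, the value $1/\ln T$ is valid for all large $T$ and costs only logarithmic factors.

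## 4 Learning under the non-stationarity

### High-level idea

By (3), an overestimate of the survival function gives an overestimate of the optimal profit. By (2), the price of acting on that overestimate involves only demand levels below the current stock. These are exactly the levels that the current sale reveals. A one-dimensional confidence bound therefore suffices to learn the $\ell$-dimensional policy. The resulting learner can be paused and resumed in any state at a bounded cost, so we can interrupt it with fresh copies that look for changes.

This approach pays a polynomial factor in $\ell$. Under Assumption 2, we use it only when $\ell=O(\log T)$. For longer lead times, we track the best constant order. Its objective is concave, and its slope can be estimated from sales without extra exploration.

### Optimistic survival planning

The base learner $\mathrm{OSP}(m)$ controls at most $m$ periods, which need not be consecutive. Let $u_j=j/T$ for $0\le j<T$. Among its first $n-1$ periods, let $N_n(j)$ count those with stock above $u_j$, and let $M_n(j)$ count those with sales above $u_j$. For $u\in[0,1)$, define
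$$\widehat G_n(u)=\min\Big(\{1\}\cup\Big\{\frac{M_i(j)}{N_i(j)}+\sqrt{\frac{L}{N_i(j)}}:\ i\le n,\ u_j\le u,\ N_i(j)\ge1\Big\}\Big),$$
and set $\widehat G_n(u)=0$ for $u\ge1$. This is a survival function, and it is non-increasing in $n$.

In its first period, and after every $\lceil\sqrt m\rceil$ of its periods, the learner sets its *plan* $\widetilde G$ to the current $\widehat G_n$. It orders $\pi_{\widetilde G}(x_t)$ if $\widetilde G$ has mean at least $\mu/2$, and orders nothing otherwise.

### Restarts with randomly scheduled copies

The *windows* of a block of $2^i$ periods are the block itself and all intervals obtained from it by repeated halving. Write $R(I)=\sum_{t\in I}R_t$.

> **Algorithm 1: Restarted optimistic survival planning**
>
> **Inputs:** $T$, $U$, $\mu$ and a threshold $c$.
>
> Repeat the following *epoch*. For $N=1,2,4,\dots$:
> 1. Let the next $N$ periods form a block. Select each of its windows $J$ independently with probability $\sqrt{|J|/N}$. Give each selected window a fresh copy of $\mathrm{OSP}(|J|)$.
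> 2. In each period, the copy of the shortest selected window containing that period orders and records the observation.
> 3. If $N\ge2$, let $\beta$ be the average profit of the previous block. After each period, end the epoch if either test fires.
>    - **Test 1:** $R(I)<\beta|I|-4c\sqrt N$, where $I$ is the elapsed part of the block.
>    - **Test 2:** $R(J)>\beta|J|+4c\sqrt{|J|}$ for a window $J$ that has just ended.

### Restarted bisection for long lead times

Under Assumption 2, set
$$k_0=\lceil64/\sigma^2\rceil+\lceil4p\rceil,\qquad \eta=\frac{\sigma}{4\sqrt{k_0}},\qquad k=\lceil4L/\eta^2\rceil,\qquad \theta=k^{3/2}\sqrt L . \tag{4}$$
For $z\in[0,1]$ and $t\ge k$, let
$$W_t(z)=\max_{0\le i\le k}\ \sum_{s=t-i+1}^t(z-D_s),$$
and let $Z_t(z)$ be the smallest maximizing $i$. Both quantities lie in $[0,k]$.

Consider a fictitious store that is empty at the end of period $t-k$ and then receives $z$ per period. Its leftover in period $t$ is $W_t(z)$, and its shelf last ended a period empty $Z_t(z)$ periods ago. Suppose that the real store receives at least $z$ in each of these $k$ periods. Then the fictitious stock never exceeds the real stock. The fictitious sales, and hence $Z_t(z)$, can therefore be computed from the observed sales.

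> **Algorithm 2: Restarted constant-order bisection**
>
> Repeat the following *search*. Set $j_-=1$ and $j_+=T$. While $j_-\le j_+$, run a *phase*:
> 1. Let $j=\lfloor(j_-+j_+)/2\rfloor$ and $z=j/T$. Order $z$ in every period until a signal is raised.
> 2. Call the periods from the $k$-th delivery of the phase up to the signal *mature*. After a mature period $t$, let $I$ range over the intervals of mature periods that end at $t$.
>    - Signal **up** if $\sum_{s\in I}(p-Z_s(z))>\theta\sqrt{|I|}$ for some $I$.
>    - Signal **down** if $\sum_{s\in I}(p-Z_s(z-1/T))<-\theta\sqrt{|I|}$ for some $I$, or if the last $k$ leftovers are all positive.
> 3. On **up**, set $j_-=j+1$. On **down**, set $j_+=j-1$. Break ties arbitrarily.
> 4. Order nothing until the shelf and the pipeline are empty.

## 5 Main results

Below, $\lesssim$ hides factors polynomial in $p+1$ and $1/\mu$, or in $p+1$ and $1/\sigma$.

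### Demand with positive mean

**Theorem 5 (Assumption 1).** *Let Assumption 1 hold and let $U\in[1,\Lambda]$. With the threshold $c$ of Lemma 9, Algorithm 1 satisfies*
$$\mathrm{DR}_U(T)\lesssim\Lambda UL^{7/2}\min\{\sqrt{ST},\ \sqrt T+\Delta^{1/3}T^{2/3}\}.$$

The proof is in Appendix B. The choice $U=\Lambda$ gives the bound in Table 1.

**Remark 6.** The proof gives the same bound for $\mathbb E\sum_t(g_t-R_t)$. The gain $g_t$ is at least the long-run profit under $G_t$ of every base-stock policy with level at most $U$. The theorem thus also covers the base-stock benchmark of earlier work.

It covers unbounded demand under a known inventory cap as well. Measure goods in units of the cap, so that $U=1$. Replacing $D_t$ by $\min\{D_t,1\}$ then changes no profit, and Assumption 1 is imposed on the truncated demand.

### Demand with positive variance

**Theorem 7 (Assumption 2).** *Let Assumption 2 hold. Run Algorithm 2 if $\Lambda\ge k$. Otherwise, run Algorithm 1 with $U=\Lambda$ and $\mu=\sigma^2$. Then*
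$$\mathrm{DR}(T)\lesssim L^{11/2}\sqrt{ST}+L\Lambda^2S .$$

**Theorem 8 (Lower bound).** *For every $p>0$ there are $c_p,\sigma_p>0$ with the following property. Let $\ell\ge1$, $S\ge3$ and $T\ge\max\{S,2\ell\}$. Consider any learner, which may know $S$ and observe uncensored demand. There is a demand sequence with at most $S$ segments and all variances at least $\sigma_p^2$ on which*
$$\mathrm{DR}(T)\ge c_p\Big(\frac{\sqrt{ST}}{\min\{\Lambda,\ln T\}^2}+\min\{\ell^2S,\ T\}\Big).$$

The proofs are in Appendices C and D. A learner that never orders has regret at most $pT$. Hence, for fixed $p$ and $\sigma\le\sigma_p$, and in the range of Theorem 8, the minimax dynamic regret is
$$\widetilde\Theta\big(\min\{\sqrt{ST}+\ell^2S,\ T\}\big).$$
Sublinear regret requires the average segment to be much longer than $\ell^2$. Once it is longer than $\ell^4$, the lead time no longer affects the rate. Appendix D also shows that the term $\Delta^{1/3}T^{2/3}$ in Theorem 5 is optimal for fixed $\ell$.

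## 6 Proof sketch

### Upper bounds

Inequality (1) reduces both upper bounds to a bound on $\sum_t(g_t-R_t)$.

For Algorithm 1, we write $g_t-R_t=(\beta-R_t)+(g_t-\beta)$. Test 1 controls the first term. The second is large on a window only if the demand varies there or a fresh copy would fire Test 2. Windows of the first kind are charged to $S$ or $\Delta$. Few windows of the second kind can pass before one of them is selected.

For Algorithm 2, the statistic $p-Z_t(z)$ is an unbiased estimate of a supergradient of the constant-order profit. A search can run out of candidates only if the demand has changed, so there are $O(S\log T)$ phases. A phase that lasts long has a nearly optimal order. Clearing the stock after a phase costs $O(\ell^2)$.

### Lower bound

When demand drops, $\ell$ orders are already on their way. They create an excess of order $\ell$ that is held for order $\ell$ periods. If the drop comes at a random time, the learner can avoid this only by under-ordering throughout. The term $\sqrt{ST}$ comes from segments in which stocking is either barely profitable or barely unprofitable.

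## 7 Conclusion

We have shown that lost-sales systems with lead times admit $\widetilde O(\sqrt{ST})$ dynamic regret for fixed $\ell$, against the optimal policy and without knowledge of $S$. When the variance of the demand is bounded below, our upper and lower bounds match in $S$, $T$ and $\ell$ up to logarithmic factors.

Two questions remain. We have not determined the best dependence on $\ell$ under Assumption 1 alone. Also, Algorithm 1 needs an optimal policy for a known demand law, and standard dynamic programming for this task is exponential in $\ell$. Algorithm 2 runs in polynomial time.

## A Notation

We assume $T\ge2$ and write $a^+=\max\{a,0\}$. An interval is a set of consecutive periods, and a prefix is an initial subinterval. For an interval $I$, we write $g(I)=\sum_{t\in I}g_t$. Integrals are taken over the demand level, on $[0,1]$ unless stated otherwise. The mean of a law $G$ is $\int G$. The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\ln T$.

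"With high probability" means with probability $1-O(T^{-2})$. We use the Azuma–Hoeffding inequality in the following form. If each of $n$ martingale differences lies in a predictable interval of length $b$, their sum exceeds $b\sqrt{Ln}$ in absolute value with probability at most $2e^{-2L}=2T^{-20}$. Each union bound below involves $O(T^4)$ events.

## B Proof under Assumption 1

**Lemma 9 (Profit under small variation).** *There is a number $c=c(p,\mu,\ell,U,T)$ with $\kappa U\le c\lesssim\Lambda UL^{5/2}$ for which the following holds with high probability. Let $I\subseteq[1,T]$ be an interval and let $m\ge|I|$ satisfy $\Delta(I)\le m^{-1/2}$. Then:*

*(a) $R(I)\le g(I)+c\sqrt m$.*

*(b) If $I$ is a played prefix of a selected window of length $m$, then $R(I)\ge g(I)-c\sqrt m$.*

*Proof.* (a) Let $s$ be the first period of $I$ and let $v=v_{G_s}$. By (1) and (3), for $t\in I$ the conditional mean of $R_t+v(x_{t+1})-v(x_t)$ is at most $g_t+2\kappa\Delta(I)$. Given the past, this variable ranges over an interval of length at most $\kappa$. Telescoping and Azuma–Hoeffding give
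$$R(I)\le g(I)+2\kappa|I|\Delta(I)+\kappa U+\kappa\sqrt{L|I|}.$$
This suffices, because $|I|\Delta(I)\le\sqrt m$ and $\kappa\lesssim\Lambda$.

(b) Let $J$ be the window, in a block of length $N$. The number of its selected subwindows of a given length $m'<m$ is binomial with mean $(m/m')\sqrt{m'/N}\le\sqrt{m/m'}$. By the Chernoff bound, it exceeds $L\sqrt{m/m'}$ with probability at most $2^{-L}\le T^{-6}$. Hence, with high probability, every window $J$ satisfies
$$\sum_{J'\subseteq J\text{ selected}}\sqrt{|J'|}\lesssim L^2\sqrt m . \tag{5}$$

Each period of $I$ is controlled by a selected $J'\subseteq J$. The set $I\cap J'$ is a prefix of $J'$ with variation at most $|J'|^{-1/2}$, so Lemma 17 applies to it. Control changes only at endpoints of selected windows. The total number of uninterrupted runs is therefore at most twice the number of selected $J'\subseteq J$. Summing Lemma 17 over $J'$ and using (5) proves the claim. ∎

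We work on this event from now on. Note that $R_t$, $g_t$ and $\beta$ lie in $[-U,p]$, and that $p+U\le\kappa U\le c$.

**Lemma 10 (Restarts).** *An epoch $E$ that is ended by a test has $\Delta(E)>|E|^{-1/2}$. Consequently, $\sum\sqrt N\lesssim\Gamma$, where the sum is over the nominal lengths of all blocks that are started.*

*Proof.* Let $N$ be the nominal length of the last block of $E$. The earlier blocks contain $N-1$ periods, so $N\le|E|$. Suppose that $\Delta(E)\le N^{-1/2}$.

By (3), the gains $g_t$ on $E$ differ by at most $c/\sqrt N$. By Lemma 9, $\beta$ is within $c\sqrt{2/N}$ of their average over the previous block. Thus $|\beta-g_t|\le3c/\sqrt N$ on $E$. The whole block is always selected, so Lemma 9(b) rules out Test 1. Lemma 9(a) with $m=|J|$ rules out Test 2. This contradiction proves the first claim.

Each epoch $E$ contributes $O(\sqrt{|E|})$ to the sum. Every epoch except the last contains a change, so there are at most $S$ epochs and $\sum_E\sqrt{|E|}\le\sqrt{ST}$. Every epoch except the last also satisfies $\sqrt{|E|}\le|E|^{2/3}\Delta(E)^{1/3}$. Hölder's inequality then gives $\sum_E\sqrt{|E|}\le\sqrt T+T^{2/3}\Delta^{1/3}$. ∎

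Call a window $J\subseteq[1,T]$ *rough* if $\Delta(J)>|J|^{-1/2}$.

**Lemma 11 (Regret of a block).** *With high probability, the played part $B$ of every block of nominal length $N$ satisfies*
$$g(B)-R(B)\lesssim cL\sqrt N+c\sum_{J\subseteq B\text{ rough}}\sqrt{|J|}.$$

*Proof.* The case $N=1$ is immediate. For $N\ge2$, Test 1 did not fire before the last period of $B$, so
$$\beta|B|-R(B)\le5c\sqrt N . \tag{6}$$

Call a window $J\subseteq[1,T]$ *high* if it is not rough and $g(J)>\beta|J|+5c\sqrt{|J|}$. Call it *good* if it lies in $B$ and is neither rough nor high. Single periods of $B$ are good, so the maximal good windows partition $B$.

A maximal good window is either the whole block or a half of a window that is not good. That larger window is a rough or high subset of $B$, or it crosses the end of $B$. At most one window of each length crosses the end. Therefore
$$g(B)-\beta|B|\lesssim c\sqrt N+c\sum_{J\subseteq B\text{ rough or high}}\sqrt{|J|}. \tag{7}$$

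The high windows are determined before the block's selection is drawn. List them by right endpoint. Take the shortest initial part of the list whose selection probabilities sum to at least $L$, if there is one. With probability at least $1-e^{-L}$, it contains a selected window.

By Lemma 9(b), a selected high window fires Test 2 when it ends. Hence all high windows that end before the last period of $B$ are unselected. They form an initial part of the list, so their selection probabilities $\sqrt{|J|/N}$ sum to less than $L$. The windows that end at the last period have $\sum\sqrt{|J|}=O(\sqrt N)$. High windows thus contribute $O(cL\sqrt N)$ to (7). Adding (6) finishes the proof. ∎

**Proof of Theorem 5.** Fix a length $m$. The fully played rough windows of this length are disjoint across all blocks. Their number is at most $\min\{T/m,\ S,\ \Delta\sqrt m\}$. Their contribution to $\sum\sqrt{|J|}$ is therefore at most
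$$\min\{T/\sqrt m,\ S\sqrt m,\ \Delta m\}\le\min\{\sqrt{ST},\ \Delta^{1/3}T^{2/3}\}\le\Gamma .$$
There are $O(L)$ lengths. Lemmas 10 and 11 now give $\sum_t(g_t-R_t)\lesssim cL\Gamma$ with high probability. The failure event adds $O((p+U)/T)$ to the expectation. Lemma 18 completes the proof. ∎

## C Proof under Assumption 2

Since $k\lesssim L$, the case $\Lambda<k$ follows from Theorem 5. If $T\le\ell$, no order arrives and the regret is zero. We therefore assume $k\le\Lambda\le T$, and define the gains with $U=\Lambda$ and $\mu=\sigma^2$.

For independent demands with a common law $G$, put
$$f_G(z)=pz-\mathbb EW_k(z),\qquad s_G(z)=p-\mathbb EZ_k(z).$$
The function $W_k$ is a maximum of affine functions of $z$, and $Z_k(z)$ is its left derivative. Hence $f_G$ is concave, and $s_G$ is a non-increasing choice of supergradient with values in $[p-k,p]$. Also, $s_G(0)=p$.

**Lemma 12 (Constant orders).** *Let $G$ have mean $\bar d$ and variance at least $\sigma^2$. Then:*

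*(a) $g(G)\le\max_{z\in[0,1]}f_G(z)$.*

*(b) $s_G(z)<0$ whenever $z\ge\bar d-\eta$.*

*Proof.* (a) Run $\pi_G$ under $G$ for $n$ periods. For $t\ge k$,
$$X_t\ge\max_{0\le i\le k}\sum_{s=t-i+1}^t(a_s-D_s).$$
The deliveries on the right depend only on demands up to period $t-\Lambda\le t-k$. They are thus independent of the demands on the right. Integrating out those demands gives $\mathbb EX_t\ge\mathbb E\psi(a_t,\dots,a_{t-k+1})$. Here $\psi$ is convex and Lipschitz, and $\psi(z,\dots,z)=\mathbb EW_k(z)$.

Let $z_n=n^{-1}\sum_{t\le n}\mathbb EY_t\in[0,1]$. Deliveries are bounded, and total deliveries differ from total sales by at most $\Lambda$. The expected time average of each argument of $\psi$ is therefore $z_n+o(1)$ as $n\to\infty$. By Jensen's inequality, the expected average profit is at most $f_G(z_n)+o(1)$. By Lemma 3, it tends to $g(G)$.

(b) For a random walk $(P_i)$ with i.i.d. integrable steps and $P_0=0$, Spitzer's (1956) identity states that $\mathbb E\max_{0\le i\le k}P_i=\sum_{i=1}^k\mathbb EP_i^+/i$. Apply it with steps $z-D_i$ and take left derivatives in $z$. This gives
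$$\mathbb EZ_k(z)=\sum_{i=1}^k\mathbb P(D_1+\dots+D_i<iz).$$
We have $\mathbb E|D-\bar d|^3\le\mathrm{Var}(D)$. The Berry–Esseen theorem thus bounds the error of the normal approximation to the $i$-th term by $1/(\sigma\sqrt i)$. For $64/\sigma^2\le i\le k_0$, this error is at most $1/8$, and $\eta\sqrt i/\sigma\le1/4$. Each such term is at least
$$\mathbb P\big(\mathcal N(0,1)<-1/4\big)-1/8>1/4 .$$
There are at least $4p$ such terms, and $k\ge k_0$. Hence $\mathbb EZ_k(z)>p$. ∎

Call an interval $[t_1,t_2]$ *clean with law $G$* if $t_1\ge k$ and all of the periods $t_1-k+1,\dots,t_2$ have law $G$.

**Lemma 13 (Concentration).** *With high probability, both of the following hold.*

*(a) Every interval $I$ has $\sum_{t\in I}D_t\ge\sum_{t\in I}\mathbb ED_t-\sqrt{L|I|}$.*

*(b) For every clean $I$ and every $z\in\{0,1/T,\dots,1\}$, the sums $\sum_{t\in I}W_t(z)$ and $\sum_{t\in I}Z_t(z)$ are within $\theta\sqrt{|I|}$ of their means.*

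*Proof.* Part (a) is Hoeffding's inequality. For (b), split $I$ into residue classes modulo $k$, of sizes $n_1,\dots,n_k$. The terms within a class are independent and lie in $[0,k]$. The total deviation is thus at most $\sum_ik\sqrt{Ln_i}\le k\sqrt{Lk|I|}$. ∎

We work on this event from now on.

**Lemma 14 (Number of phases).** *Algorithm 2 starts at most $S(1+\log_2T)$ phases.*

*Proof.* A search has at most $1+\log_2T$ phases. It suffices to show that a search lying within one stationary segment cannot reach $j_->j_+$.

Let $G$ be the law of the segment and $\bar d$ its mean. Let $j^*$ be the least $j$ with $s_G(j/T)\le0$. Since $s_G(0)>0>s_G(1)$, we have $1\le j^*\le T$. There are three ways to raise a signal.

- An **up** signal implies $s_G(j/T)>0$ by Lemma 13(b). Hence $j<j^*$.
- A **down** signal from the slope test implies $s_G((j-1)/T)<0$. Hence $j>j^*$.
- Suppose that $k$ consecutive leftovers are positive for the first time in the phase. The leftover just before them is zero, so the $k$ demands sum to less than $kz$. Lemma 13(a) and (4) give $z>\bar d-\eta/2$. Since $1/T\le1/k\le\eta/2$, Lemma 12(b) yields $s_G(z-1/T)<0$. Again $j>j^*$.

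Thus $j^*$ always remains in $[j_-,j_+]$. ∎

**Proof of Theorem 7.** Call a maximal clean interval of mature periods of one phase a *piece*. By Lemma 14, there are $O(SL)$ pieces.

*Periods in a piece.* Let $I$ be a piece with $n\ge2$ periods, law $G$ and order $z$. No signal was raised after its first $n-1$ periods. With Lemma 13(b), this gives
$$s_G(z)\le\frac{2\theta}{\sqrt{n-1}},\qquad s_G(z-1/T)\ge-\frac{2\theta}{\sqrt{n-1}} .$$
Use the first supergradient to bound $f_G$ on $[z,1]$, and the second to bound it on $[0,z-1/T]$. On $[z-1/T,z]$, we have $f_G\le f_G(z)+k/T$. Lemma 12(a) then gives
$$g(G)\le f_G(z)+\frac{2\theta}{\sqrt{n-1}}+\frac kT . \tag{8}$$

At a mature period $t$, at most $k$ consecutive leftovers have been positive, since otherwise a signal would have been raised earlier. Hence $X_t\le W_t(z)\le k$. Total sales on $I$ are therefore at least $nz-k$. By Lemma 13(b),
$$R(I)\ge nf_G(z)-\theta\sqrt n-pk . \tag{9}$$
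Combining (8) and (9) gives $g(I)-R(I)\le4\theta\sqrt n+(p+1)k$. This bound also holds for $n=1$. By Cauchy–Schwarz, all pieces together contribute $\lesssim\theta\sqrt{SLT}+kSL$.

*Other periods.* The leftover is at most $k$ until a signal, and $\ell$ more deliveries follow the signal. Hence $X_t\le2\Lambda$ always, and each period contributes at most $p+2\Lambda$.

At most $Sk$ mature periods lie in no piece. Each phase has at most $\ell+k$ periods before it matures. By Lemma 13(a) and $L\le\Lambda$, any $\lceil4\Lambda/\sigma^4\rceil$ consecutive demands sum to at least $2\Lambda$. Step 4 therefore takes $\lesssim\Lambda$ periods. All of these periods together contribute $\lesssim\Lambda^2SL$.

Since $\theta\lesssim L^2$, we obtain $\sum_t(g_t-R_t)\lesssim L^{5/2}\sqrt{ST}+L\Lambda^2S$ with high probability. The failure event adds $O((p+\Lambda)/T)$ to the expectation. Lemma 18 adds $\kappa\Lambda S\lesssim\Lambda^2S$. ∎

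## D Proof of the lower bound

Constants in this section depend only on $p$. Both constructions draw the sequence of laws at random before play. A lower bound on the average regret then holds for some fixed sequence.

**Lemma 15 (Cost of the lead time).** *Under the conditions of Theorem 8, every learner has worst-case regret $\Omega(\min\{\ell^2S,T\})$.*

*Proof.* Let $D_t=b_t+\zeta_t/2$, where $\zeta_t$ is Bernoulli with mean $1/(2(p+1))$ and $b_t\in\{0,1/2\}$. As a function of the stock, the expected profit has slope $p$ below $b_t$ and slope at most $-1/2$ above it. A clairvoyant that receives $b_t$ in each period $t>\ell$ earns $pb_t$ and has no leftover. Therefore
$$\mathrm{DR}(T)\ge\sum_{t>\ell}\mathbb E\big[p(b_t-H_t)^++\tfrac12(H_t-b_t)^+\big]. \tag{10}$$

After the first $\ell$ periods, mark off $M=\lfloor T/\ell\rfloor-1\ge T/(3\ell)$ consecutive intervals of length $\ell$. Put $s=\lfloor(S-1)/2\rfloor$ and $\varepsilon=\min\{1/2,\ s/(2M)\}$. Toss an independent coin with heads probability $\varepsilon$ for each interval. Set $b_t=0$ on the first $s$ intervals that show heads, and $b_t=1/2$ everywhere else. There are at most $S$ segments. By Markov's inequality, each interval is preceded by fewer than $s$ heads with probability at least $1/2$.

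Fix an interval, and condition on a past with fewer than $s$ heads. All deliveries in the interval have already been ordered. Let $A_i$ be the initial leftover plus the first $i$ deliveries. Let $Q$ be the expectation of $\sum(1/2-H_t)^+$ over the interval when $b_t=1/2$.

When $b_t=1/2$, sales are at least $1/2-(1/2-H_t)^+$ in each period. Sales cannot exceed supply, so $A_i\ge i/2-Q$. When $b_t=0$, the mean demand is at most $1/4$. The expected stock in the $i$-th period is then at least $A_i-i/4\ge i/4-Q$. The interval thus contributes to (10) at least
$$(1-\varepsilon)pQ+\frac\varepsilon2\Big(\frac{\ell^2}{8}-\ell Q\Big)^+\ge\frac1{32}\min\{p\ell,\ \varepsilon\ell^2\},$$
where we distinguish $Q\ge\ell/16$ from $Q<\ell/16$. Summing over the intervals gives $\frac M{64}\min\{p\ell,\varepsilon\ell^2\}=\Omega(\min\{T,\ell^2S\})$. ∎

**Lemma 16 (Cost of estimation).** *Let $\lambda=\min\{\Lambda,\lceil10(p+1)\ln T\rceil\}$ and $S\ge1$. If $T\ge C\Lambda^2S$ for a large enough constant $C$, then every learner has worst-case regret $\Omega(\sqrt{ST}/\lambda^2)$.*

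*Proof.* Let $n=\lfloor T/S\rfloor$. Split the horizon into $S$ segments with lengths in $[n,2n]$, and give them independent uniform signs. In a segment with sign $\xi$, demand is Bernoulli with mean $(1+\xi\varepsilon)/(p+1)$. Here $\varepsilon=c_0/(\lambda\sqrt n)$ for a small constant $c_0$, so the variances are bounded below. Given stock $H$, the expected profit is
$$\xi\varepsilon\min\{H,1\}-(H-1)^+ . \tag{11}$$

*The learner.* Only the earlier demands of the current segment carry information about its sign. The two Bernoulli laws have KL divergence $O(\varepsilon^2)$. By Pinsker's inequality, the laws of $H_t$ under the two signs are within total variation $O(\varepsilon\sqrt n)$. By (11), the learner's expected total profit is at most $O(\varepsilon^2T\sqrt n)=O(c_0\varepsilon T/\lambda)$.

*The clairvoyant.* If $\lambda=\Lambda$, order one unit whenever the shelf and the pipeline are empty and the unit would arrive in a positive segment. The stock then never exceeds 1.

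If $\lambda<\Lambda$, have one unit delivered in each period $t>\ell$ that is a multiple of $\lambda$ and lies in a positive segment. Except with probability $T^{-4}$, every $\lambda$ consecutive periods contain a nonzero demand. On that event the stock again never exceeds 1.

In both cases, a positive segment of length $n'$ is stocked in at least $(n'-2\Lambda)/\lambda$ periods. A unit carried into a negative segment stays for $O(1)$ periods in expectation. By (11), the expected total profit is at least
$$\varepsilon\Big(\frac{T-2\Lambda S}{2\lambda}-O(S)\Big)-O(T^{-2})\ge\frac{\varepsilon T}{4\lambda}-O(T^{-2}).$$
Choose $c_0$ small and then $C$ large. The regret is then $\Omega(\varepsilon T/\lambda)=\Omega(\sqrt{ST}/\lambda^2)$. ∎

**Proof of Theorem 8.** If $T<C\Lambda^2S$, Lemma 15 gives regret $\Omega(T)$, which dominates both terms. Otherwise, take the larger of the bounds in Lemmas 15 and 16. ∎

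The sequences in Lemma 16 have $\Delta\le2\varepsilon S\le S^{3/2}/\sqrt T$ when $c_0\le1/3$. Given a budget $\Delta_0$ with $T^{-1/2}\le\Delta_0\le T/(C^{3/2}\Lambda^3)$, choose $S=\lfloor\Delta_0^{2/3}T^{1/3}\rfloor$. Then $\Delta\le\Delta_0$, and the regret is $\Omega(\Delta_0^{1/3}T^{2/3}/\lambda^2)$.

## E Estimation error

**Lemma 17 (Regret of one copy).** *With high probability, the following holds in Algorithm 1. Let $I$ be a played prefix of a selected window of length $m$, with $\Delta(I)\le m^{-1/2}$. Let $P\subseteq I$ be the periods controlled by that window's copy, and suppose that they form $w$ uninterrupted runs. Then*
$$\sum_{t\in P}(g_t-R_t)\lesssim\Lambda U\big(\sqrt{Lm}+w\big).$$

*Proof.* If $m<4/\mu^2$, the left side is at most $(p+U)m\lesssim U\sqrt m$. Assume that $m\ge4/\mu^2$, so that $\Delta(I)\le\mu/2$. Let $\overline G$ and $\underline G$ be the pointwise maximum and minimum of $G_t$ over $t\in I$. Both are non-increasing, and $\int(\overline G-\underline G)\le\Delta(I)$.

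*Confidence bounds.* The event $H_t>u_j$ is determined before $D_t$ is drawn. On this event, $Y_t>u_j$ holds exactly when $D_t>u_j$. Apply Azuma–Hoeffding to the successive observations at level $u_j$. Take a union bound over the start and length of the window, over $j$, and over the number of observations. Whenever $N_n(j)\ge1$ and the copy's $n$-th period lies in $I$, we obtain
$$\underline G(u_j)\le\frac{M_n(j)}{N_n(j)}+\sqrt{\frac L{N_n(j)}}\le\overline G(u_j)+2\sqrt{\frac L{N_n(j)}} . \tag{12}$$
The left inequality gives $\widehat G_n\ge\underline G$. Hence the plan $\widetilde G_t$ used in a period $t\in P$ has mean at least $\mu-\Delta(I)\ge\mu/2$. By (3), it satisfies $g_t\le g(\widetilde G_t)+\kappa\Delta(I)$.

*Telescoping.* Apply (2) with $G=\widetilde G_t$ and $G'=G_t$. The set $P$ splits into at most $w+\sqrt m$ stretches of consecutive periods with a common plan. On each stretch, the value terms telescope to at most $\kappa U$. Azuma–Hoeffding then gives
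$$\sum_{t\in P}(g_t-R_t)\le\kappa m\Delta(I)+\kappa U(w+\sqrt m)+\kappa\sqrt{Lm}+\kappa\sum_{t\in P}\int_0^{H_t}(\widetilde G_t-G_t)^+ . \tag{13}$$

*The last sum.* Let $t$ be the copy's $n$-th period, and write $\widetilde G_t-G_t=(\widetilde G_t-\widehat G_n)+(\widehat G_n-G_t)$.

The functions $\widehat G_n$ decrease in $n$, and their integrals decrease by at most 1 in total. Each plan is used for at most $\lceil\sqrt m\rceil$ periods. The first difference thus contributes at most $\lceil\sqrt m\rceil$.

For $u\in[u_j,u_j+1/T)$, the right inequality in (12) gives
$$\widehat G_n(u)-G_t(u)\le2\sqrt{\frac L{\max\{N_n(j),1\}}}+\big(\overline G(u_j)-\overline G(u)\big)+\big(\overline G(u)-\underline G(u)\big).$$
This also holds when $N_n(j)=0$, since $\widehat G_n\le1$. The last two terms integrate to at most $1/T$ and $\Delta(I)$.

The cell of $u_j$ enters the integral in (13) only if $H_t>u_j$, and in that case its count increases by one. For each $j$, the first term therefore sums over these periods to at most $2\sqrt L(1+2\sqrt m)$. There are $T$ cells, each of width $1/T$.

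Since $m\Delta(I)\le\sqrt m$, the last sum in (13) is $O(\sqrt{Lm})$. The claim follows from $\kappa\lesssim\Lambda$. ∎

## F Auxiliary lemmas

In this section, $A_t$ and $B_t$ denote cumulative supply and cumulative sales. They satisfy
$$B_t=\min\{A_t,\ B_{t-1}+D_t\},\qquad X_t=A_t-B_t . \tag{14}$$

### Sensitivity of the value function

**Proof of Lemma 3.** For $\gamma\in(0,1)$, let $V_\gamma$ be the optimal $\gamma$-discounted profit under $G$ with cap $U$. The state and order sets are compact, and the transitions and feasible sets vary continuously. By standard discounted dynamic programming, $V_\gamma$ is the continuous solution of the Bellman equation. It is also the optimum over policies that observe all past demands.

Put $\kappa_0=\ell+2(U+1)/\mu$, so that $\kappa=p+1+\kappa_0$. We claim that for states $x\le x'$ with $\varepsilon=|x'|-|x|$,
$$-\kappa_0\varepsilon\le V_\gamma(x')-V_\gamma(x)\le p\varepsilon . \tag{15}$$
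Number the periods from 0 and give both systems the same demands. Primes refer to the system started at $x'$.

*Upper bound.* Let the system at $x$ copy the orders of an optimal policy from $x'$. Its stock, sales and leftover are no larger in any period, so it respects the cap and pays no more for holding. Also,
$$B_t'-B_t=(A_t'-A_t)-(X_t'-X_t)\le\varepsilon .$$
It therefore loses at most $p\varepsilon$ in revenue.

*Lower bound.* Let $A_t$ come from an optimal policy from $x$, and set $A_t'=\max\{A_t,|x'|\}$ for $t\ge\ell$. Then $A_t\le A_t'\le A_t+\varepsilon$ for all $t$, and (14) gives $B_t'\ge B_t$. The cap is respected, because
$$A'_{t+\ell}-B'_{t-1}\le\max\{A_{t+\ell}-B_{t-1},\ |x'|\}\le U .$$
Discounted revenue equals $p(1-\gamma)\sum_t\gamma^tB_t$, so it is no smaller in the primed system. We also have $X_t'\le X_t+\varepsilon$ in every period.

If $t\ge\ell$ and $X_t'>X_t$, then $A_t'=|x'|$ and $X_t'>0$. This forces $D_\ell+\dots+D_t<U$. By Wald's identity, the expected number of such $t$ is at most $(U+1)/(\mu/2)$. Adding the first $\ell$ periods, the expected extra holding cost is at most $\kappa_0\varepsilon$. This proves (15).

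*Vanishing discount.* Compare any two states through their coordinatewise minimum. By (15), the functions $V_\gamma-V_\gamma(0)$ are uniformly Lipschitz and take values in $[-\kappa_0U,pU]$. Also, $(1-\gamma)V_\gamma(0)\in[0,p]$. By the Arzelà–Ascoli theorem, these functions converge uniformly along some sequence $\gamma\to1$, and these numbers converge along it too. Call the limits $v_G$ and $g(G)$, and shift $v_G$ into $[0,\kappa U]$. Then $v_G$ satisfies (15), and the Bellman equation becomes
$$g(G)+v_G(x)=\max_q\mathbb E_G\varphi .$$
Let $\pi_G$ be a measurable maximizer.

*The inequalities.* The function $\varphi$ is constant for $d\ge x^0$. For $d<x^0$, raising $d$ raises the profit at rate $p+1$ and lowers the next stock at rate 1. By (15), $\varphi$ is Lipschitz there with $1\le\varphi'\le\kappa$ almost everywhere. The identity
$$\mathbb E_{G'}\varphi-\mathbb E_G\varphi=\int_0^{x^0}\varphi'(u)\,\big(G'(u)-G(u)\big)\,du$$
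now gives (1) and (2).

For (3), run $\pi_{G'}$ under $G'$. Its long-run average profit is $g(G')$. Summing (1) along its trajectory bounds this average by the right side of (3). ∎

### The clairvoyant benchmark

**Lemma 18.** *The value $\mathrm{OPT}_\Lambda$ equals the optimum over all clairvoyant policies. Under Assumption 1,*
$$\mathrm{OPT}_U\le\sum_{t=1}^Tg_t+\kappa U\min\{S,\ 6\Gamma\}.$$

*Proof.* Given any clairvoyant policy, set $A_t'=\min\{A_t,\ B_{t-\Lambda}+\Lambda\}$, with $B_s=0$ for $s\le0$. This sequence is non-decreasing, and $A_t'$ is known when the order for period $t$ is placed. Since demands are at most 1, we have $B_t\le A_t'\le A_t$. Induction in (14) shows that sales are unchanged, so leftovers do not increase. The new policy is $\Lambda$-capped, because $A'_{t+\ell}-B_{t-1}\le\Lambda$. This proves the first claim.

Next, sum (1) over an interval $I$, taking for $G$ the law of its first period, and use (3). Every $U$-capped clairvoyant policy satisfies
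$$\mathbb ER(I)\le g(I)+2\kappa|I|\Delta(I)+\kappa U .$$
Partitioning the horizon into stationary segments gives a total excess of at most $\kappa US\le\kappa U\sqrt{ST}$.

Alternatively, partition it into intervals of length $n=\lceil\sqrt{T/(1+\Delta)}\rceil$, the last possibly shorter. Since $1+\Delta\le T$, the total excess is at most
$$2\kappa n\Delta+\kappa U(T/n+1)\le6\kappa U\sqrt{T(1+\Delta)}\le6\kappa U\big(\sqrt T+\Delta^{1/3}T^{2/3}\big).$$
Taking the better partition proves the second claim. ∎
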